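# Barriers with closed-form conjugates for power cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine how large the parameter of a self-concordant barrier for a power cone must be if both the barrier and its conjugate have a closed form. Closed form means a finite composition of semialgebraic functions, exponentials, logarithms, arctangents and restricted sines. For the cone $|z|\le\prod x_i^{\alpha_i}$ we construct a barrier with parameter $1/\min\alpha_i$ whose conjugate is explicit for all weights. We prove that this value is the smallest possible when no proper subsum of the weights is rational. For the hypograph of the weighted geometric mean we find the smallest parameter for all weights. It is a minimum over partitions of the weights into groups with rational sums. The lower bounds hold for barriers on the cone itself, without auxiliary variables, and assume neither symmetry nor homogeneity.

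**Keywords:** self-concordant barriers, conjugate barrier, power cone, geometric mean, elementary functions.

## 1 Introduction

**Motivation.** Let $n\ge2$, let $\alpha_1,\dots,\alpha_n$ be positive weights with sum one, and put $\xi(x)=\prod x_i^{\alpha_i}$. Consider the cones

$$K_\alpha=\{(x,z)\in R^n_+\times R:\ |z|\le\xi(x)\},\qquad H_\alpha=\{(x,z)\in R^n_+\times R:\ z\le\xi(x)\}.$$

Nesterov [9] obtained barriers with parameter $n+1$ for $H_\alpha$ and, when $n=2$, with parameter 4 for $K_\alpha$. The latter value was reduced to 3 by Chares [3], and Roy and Xiao [15] proved the bound $n+1$ for $K_\alpha$ in all dimensions. Recently Zhang, Fu and Dai [16] showed that for $n=2$ the optimal logarithmically homogeneous barrier for $K_\alpha$ has parameter $3/(1+\min\alpha_i)$.

Primal-dual methods such as [4, 10] also call the conjugate barrier. In Section 6 of [9] a conjugate barrier has to be computed by a numerical procedure, and the same happens for the standard barriers of $K_\alpha$ and $H_\alpha$. Kapelevich, Andersen and Vielma [8] evaluate their conjugates by univariate root finding, and give explicit formulas for equal weights.

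However, we are free to change the barrier. Is there one with an explicit conjugate for arbitrary weights, and what does this cost in the parameter? We have not met this question in the literature.

Denote by $\nu_{\rm cf}(K)$ the infimum of the parameters of logarithmically homogeneous self-concordant barriers $F$ for $K$ such that both $F$ and its conjugate have a closed form. For $B\subseteq\{1,\dots,n\}$ put $\alpha(B)=\sum_{i\in B}\alpha_i$ and $\underline\alpha(B)=\min_{i\in B}\alpha_i$. Let $\underline\alpha=\min_i\alpha_i$. We call a partition $\pi$ of the indices *rational* if $\alpha(B)$ is rational for all blocks $B\in\pi$. The partition with one block is always rational. Define

$$\kappa_\pi=\sum_{B\in\pi}\frac{\alpha(B)}{\underline\alpha(B)},\qquad \kappa(\alpha)=\min\{\kappa_\pi:\ \pi\text{ is rational}\}.$$

We prove that

$$\nu_{\rm cf}(H_\alpha)=\kappa(\alpha)+1,\qquad \kappa(\alpha)\le\nu_{\rm cf}(K_\alpha)\le\min\{\kappa(\alpha)+2,\ 1/\underline\alpha\}.\tag{1.1}$$

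For rational weights, $\kappa(\alpha)=n$. If no proper subsum of the weights is rational, as is true for almost all $\alpha$, then $\nu_{\rm cf}(K_\alpha)=\kappa(\alpha)=1/\underline\alpha$. Thus a closed-form conjugate is always available, but its price is unbounded even in dimension three.

**Contents.** In Section 2 we construct the barrier with parameter $1/\underline\alpha$. In Section 3 we study barriers compatible with the scalings of the cone and complete the upper bounds in (1.1). In Section 4 we show that for lower bounds it is enough to consider such barriers. Section 5 contains a lemma on elementary functions. In Section 6 we prove the lower bounds, and show that a formula taking the weights as input can exploit only finitely many rational relations.

**Notation and generalities.** A function has a *closed form* if it is the restriction of a finite composition of semialgebraic functions with real coefficients and of the four primitives $\exp$, $\ln$, $\arctan$, $\sin|_{[-1,1]}$. The primitives are extended by zero outside their domains. In particular, branching and taking roots of polynomials of any fixed degree are allowed.

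Let $K$ be a proper cone. For $F\in C^2(\operatorname{int}K)$ with $F''\succ0$, denote $\|h\|_w=\langle F''(w)h,h\rangle^{1/2}$. We call $F$ a *$\nu$-barrier* if for all $w\in\operatorname{int}K$ and all $h$

$$\langle F'(w),h\rangle^2\le\nu\|h\|_w^2,\tag{1.2}$$

and whenever $\rho=\|h\|_w<1$,

$$w+h\in\operatorname{int}K,\qquad(1-\rho)^2F''(w)\preceq F''(w+h)\preceq(1-\rho)^{-2}F''(w).\tag{1.3}$$

This is Renegar's form of the definition [11]. It includes all $\nu$-self-concordant barriers in the usual $C^3$ sense and is stable under limits.

We use the following standard facts. A $\nu$-barrier tends to infinity at the boundary, and

$$-\langle F'(w),w\rangle\le\nu,\qquad \|h\|_w\le-\langle F'(w),h\rangle\quad\forall h\in K.\tag{1.4}$$

The map $-F'$ is a bijection of $\operatorname{int}K$ onto $\operatorname{int}K^*$. Its inverse is $-F_*'$, where

$$F_*(s)=\max_w\{-\langle s,w\rangle-F(w)\}.$$

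Finally, $e$ is the vector of all ones, and $\eta(s)=\prod(s_i/\alpha_i)^{\alpha_i}$.

## 2 Barrier with explicit conjugate

We start from a criterion of Hildebrand [7], and prove the part that we need. For $\nu\ge2$ denote $\Gamma=\frac{\nu-2}{\sqrt{\nu(\nu-1)}}$.

**Lemma 1** *Let $F$ be a convex $C^3$ function with $F(\tau w)=F(w)-\nu\ln\tau$. Assume that $|D^3F(w)[h,h,h]|\le2\Gamma\|h\|_w^3$ whenever $\langle F'(w),h\rangle=0$. Then $|D^3F(w)[h,h,h]|\le2\|h\|_w^3$ for all $h$.*

**Proof:**
Any direction has the form $h+\theta w$ with $\langle F'(w),h\rangle=0$. Put $\sigma=\|h\|_w$. By homogeneity, the second and third derivatives in this direction are

$$D_2=\sigma^2+\nu\theta^2,\qquad D_3=D^3F(w)[h,h,h]-6\theta\sigma^2-2\nu\theta^3.$$

Let $A=|\theta|+\sigma\sqrt{(\nu-1)/\nu}$ and $B=|\theta|-\sigma/\sqrt{\nu(\nu-1)}$. Then $D_2=A^2+(\nu-1)B^2$. Since $\nu-1\ge1$,

$$\tfrac12|D_3|\le\Gamma\sigma^3+3|\theta|\sigma^2+\nu|\theta|^3=A^3+(\nu-1)B^3\le D_2^{3/2}.\qquad\Box$$

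In the next statement $z$ may be a vector.

**Theorem 1** *For any $\nu\ge1/\underline\alpha$, the function*

$$F(x,z)=-\ln\left(\xi(x)^2-\|z\|^2\right)-(\nu-2)\ln\xi(x)\tag{2.1}$$

*is a logarithmically homogeneous $\nu$-self-concordant barrier for the cone $\{x\ge0,\ \|z\|\le\xi(x)\}$. Its conjugate is*

$$F_*(s,s_0)=\nu\ln\frac{\nu}{\eta(s)(1-rt)}+\ln(1-t^2)-\nu,\tag{2.2}$$

*where*

$$r=\frac{\|s_0\|}{\eta(s)},\qquad t=\frac{\nu r}{1+\sqrt{1+\nu(\nu-2)r^2}}.$$

**Proof:**
Note that $\nu\ge n\ge2$. The barrier property and homogeneity are clear. Fix an interior point and a direction $(h,z')$. Regard $\delta_i=h_i/x_i$ as the values of a random variable with probabilities $\alpha_i$. Denote its mean, variance and third central moment by $m$, $v$ and $\mu$. Then

$$D\xi[h]=\xi m,\qquad D^2\xi[h,h]=-\xi v,\qquad D^3\xi[h,h,h]=\xi(2\mu+3mv).\tag{2.3}$$

We need the classical bound on skewness. Let $v>0$ and $M=\max_i(\delta_i-m)$. Cantelli's inequality gives $1/\nu\le v/(v+M^2)$, that is, $M^2\le(\nu-1)v$. The expectation of $(\delta-m-M)(\delta-m+v/M)^2$ is nonpositive, so $\mu\le v(M-v/M)$. The same argument applies to $-\delta$. Hence

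$$|\mu|\le\frac{\nu-2}{\sqrt{\nu-1}}\,v^{3/2}.\tag{2.4}$$

After scaling and rotation, we can assume that $\xi(x)=1$ and $z=(t,0,\dots,0)$ with $0\le t<1$. Write $z'=(z_1',z_\perp)$ and denote

$$\epsilon=1-\frac2\nu,\qquad a_\pm=\frac{m\pm z_1'}{1\pm t},\qquad Z^2=\frac{2\|z_\perp\|^2}{1-t^2},$$

$$P=\frac1{1+t}+\frac1{1-t}+\nu-2=\nu\,\frac{1-\epsilon t^2}{1-t^2}.$$

Using $\xi^2-\|z\|^2=(\xi+z_1)(\xi-z_1)-\sum_{j>1}z_j^2$ and (2.3), we find the directional derivatives of $F$:

$$\begin{aligned}
-D_1&=a_++a_-+(\nu-2)m,\\
D_2&=a_+^2+a_-^2+(\nu-2)m^2+Pv+Z^2,\\
-\tfrac12D_3&=a_+^3+a_-^3+(\nu-2)m^3+P\mu+\tfrac32Z^2(a_++a_-)\\
&\quad+\tfrac32v\left[\tfrac{a_+}{1+t}+\tfrac{a_-}{1-t}+(\nu-2)m+Pm\right].
\end{aligned}$$

Thus $F$ is convex, and by Lemma 1 we can assume $D_1=0$. Put $d=\frac12(a_+-a_-)$. Since $(1+t)a_++(1-t)a_-=2m$, we get $m=(1-\epsilon)td$ and $a_\pm=(\pm1-\epsilon t)d$. Therefore

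$$\begin{aligned}
D_2&=X^2+Y^2+Z^2,\qquad X=|d|\sqrt{2(1+\epsilon t^2)},\quad Y=\sqrt{Pv},\\
-\tfrac12D_3&=-2\epsilon t\left(3-(1-2\epsilon)t^2\right)d^3-\frac{6\epsilon t^3}{1-t^2}\,dv-3\epsilon t\,dZ^2+P\mu.
\end{aligned}$$

The numbers $\zeta=t\sqrt{\frac{1+\epsilon}{1+\epsilon t^2}}$ and $C=\sqrt{\frac{1-t^2}{1-\epsilon t^2}}$ belong to $[0,1]$, and $\Gamma=\epsilon\sqrt{2/(1+\epsilon)}$. In this notation, (2.4) gives

$$\tfrac12|D_3|\le\Gamma\left[\tfrac{3\zeta-\zeta^3}2X^3+\tfrac32\zeta X\left((1-C^2)Y^2+Z^2\right)+CY^3\right].$$

Normalize $D_2=1$, and put $W=\sqrt{Y^2+Z^2}$ and $\sigma=CY\in[0,W]$. The bracket does not exceed

$$g(\sigma)=X^3+\tfrac32X(W^2-\sigma^2)+\sigma W^2.$$

If $W\ge3X$, then $g$ increases on $[0,W]$, and $g(W)=X^3+W^3\le1$. Otherwise $X>\frac14$. Maximizing $g$ over all real $\sigma$, we obtain

$$1-g(\sigma)\ \ge\ 1-\frac{3X-X^3}2-\frac{(1-X^2)^2}{6X}\ =\ (1-X)^2\,\frac{2X^2+4X-1}{6X}\ \ge\ 0.$$

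Hence $F$ is self-concordant.

Finally, the minimum of $\langle s,x\rangle$ for a given value of $\xi(x)$ is $\eta(s)\xi(x)$. So

$$F_*(s,s_0)=\max_{\xi>0,\ |t|<1}\left\{-\eta(s)(1-rt)\xi+\nu\ln\xi+\ln(1-t^2)\right\}.$$

The optimality conditions are $\xi=\frac\nu{\eta(s)(1-rt)}$ and $(\nu-2)rt^2+2t-\nu r=0$. They give (2.2). $\Box$

As in the equal-weight formulas of [8], the conjugate is explicit because $F$ depends on $x$ only through $\xi(x)$.

## 3 Invariant barriers

From now on $z$ is a scalar, and $K$ is either $K_\alpha$ or $H_\alpha$. Accordingly, let $I=(-1,1)$ or $I=(-\infty,1)$. We call a $\nu$-barrier for $K$ *invariant* if it has the form

$$F(x,z)=\phi(t)-\sum_{i=1}^n\alpha_ip_i\ln x_i,\qquad t=\frac z{\xi(x)}\in I,\tag{3.1}$$

with some real $p_i$. Denote $b=b(t)=t\phi'(t)$. The point $(s,s_0)=-F'(x,z)$ is given by

$$s_i=\frac{\alpha_i(b+p_i)}{x_i},\qquad s_0=-\frac{\phi'(t)}{\xi(x)}.$$

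Let $h$ be the direction with $i$th entry $x_i$ and all other entries zero. Then $h\in K$ and $(x,z)-h\notin\operatorname{int}K$. Hence (1.3) and (1.4) give $s_ix_i\ge1$. Together with the first inequality in (1.4), this yields

$$b(t)+p_i\ge\frac1{\alpha_i}\quad\forall t\in I,\qquad\sum_i\alpha_ip_i\le\nu.\tag{3.2}$$

In particular, all $p_i$ are positive. For $K=H_\alpha$, the same argument with $h=(0,-1)$ at the point $(e,t)$ gives

$$\phi'(t)\ge\frac1{1-t}.\tag{3.3}$$

Further,

$$-\frac{s_0}{\eta(s)}=r(t),\qquad r(t)\overset{\rm def}{=}\frac{\phi'(t)}{\prod_i(b+p_i)^{\alpha_i}}.\tag{3.4}$$

For $x_i=b+p_i$ and $z=t\xi(x)$ we get $(s,s_0)=(\alpha,-r(t))$. Since $F'$ is injective, the continuous function $r(t)$ is strictly monotone. At this point, the function $\psi(r)=F_*(\alpha,-r)$ has derivative $\psi'(r)=z$. Thus we obtain the relations

$$b=t\phi'(t)=r\psi'(r),\qquad tr=\frac b{\prod_i(b+p_i)^{\alpha_i}}.\tag{3.5}$$

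We also have

$$F_*(s,s_0)=-\phi(t)+\sum_i\alpha_ip_i\left[\ln\frac{\alpha_i(b+p_i)}{s_i}-1\right],\tag{3.6}$$

where $t$ is found from (3.4).

The *partition of $F$* is the partition of the indices into the level sets of $i\mapsto p_i$. If it is rational and $\phi'$ is semialgebraic, then $r(t)$ and its inverse are semialgebraic. If in addition $\phi$ has a closed form, then by (3.6) so does $F_*$.

**Theorem 2** *Let $\pi$ be a rational partition, and let $c_i=\alpha_i/\underline\alpha(B)$ for $i\in B\in\pi$. Then the functions*

$$F_j(x,z)=-\ln\left(\xi(x)^j-z^j\right)-\sum_ic_i\ln x_i,\qquad j=1,2,$$

*are logarithmically homogeneous self-concordant barriers for $H_\alpha$ and $K_\alpha$ respectively. They have parameters $\kappa_\pi+j$ and closed-form conjugates.*

**Proof:**
Since $c_i\ge1$, the function $-\sum c_i\ln x_i$ is a $\kappa_\pi$-self-concordant barrier for $R^n_+$. Its local norm is at least $\max_i|\delta_i|$. By (2.3),

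$$D^3\xi[h,h,h]=\xi\sum_i\alpha_i(\delta_i-m)^2(2\delta_i+m)\le-3D^2\xi[h,h]\cdot\max_i|\delta_i|.$$

Thus $\xi$ is 1-compatible with this barrier. By Theorem 3 in [9], we can substitute $y=\xi(x)$ into the $j$-self-concordant barrier $-\ln(y^j-z^j)$ and add the barrier of the orthant. The result is a self-concordant barrier, and the parameters add.

Finally, $F_j$ has the form (3.1) with $\phi(t)=-\ln(1-t^j)$ and $p_i=j+1/\underline\alpha(B)$. Hence its partition is rational. $\Box$

For the partition with one block, the conjugate of $F_1$ is $-\frac1{\underline\alpha}\ln(\eta(s)+s_0)-\ln(-s_0)$, up to a constant.

## 4 Limits of closed-form barriers

A general barrier can be made invariant by passing to a limit along the automorphisms of $K$. In this section we show that such limits retain enough of the closed form.

*Definable* means definable with parameters in the structure $\mathbb R_{\rm an,exp}$. All closed-form functions are definable. This structure is o-minimal and has analytic cell decomposition [6]. In particular, a definable univariate function is piecewise analytic and piecewise monotone, with finitely many pieces.

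We use the field $\mathbb T$ of logarithmic-exponential series, introduced in [5] as a tool for non-expressibility proofs (see also Appendix A in [1]). It has the following properties.

- It is an elementary extension of $\mathbb R_{\rm an,exp}$, so definable functions extend to it. It is a subfield of a Hahn field $R[[G]]$, where $G\subset\mathbb T$ is the ordered group of monomials.
- Each element splits in $\mathbb T$ into a purely infinite part, a real constant and an infinitesimal. The exponential maps the purely infinite series onto $G$.
- Near a real point where they are analytic, the primitives are evaluated by their Taylor series.
- There is an infinite monomial $\mathbf x$ whose iterated logarithms are monomials and whose iterated exponentials are cofinal in $\mathbb T$.

Call a subfield $k\subseteq R$ *admissible* if it is real closed and stable under the four primitives. For such $k$, define a decreasing sequence of divisible groups

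$$G_0=G,\qquad G_{j+1}=\{\mathfrak m\in G:\ \ln\mathfrak m\in k[[G_j]]\}.$$

Put $G_\infty=\bigcap_jG_j$ and $\mathbb T_k=\mathbb T\cap k[[G_\infty]]$. Being an intersection of two real closed subfields of $R[[G]]$, the field $\mathbb T_k$ is real closed. Clearly $\mathbb T_k\cap R=k$.

A monomial belongs to $G_\infty$ exactly when its logarithm belongs to $\mathbb T_k$. Together with the Taylor expansions, this shows that $\mathbb T_k$ is stable under the primitives. For infinite arguments of $\arctan$, use $\arctan y+\arctan\frac1y=\pm2\arctan1$. By induction, $\mathbf x$ and all its iterated logarithms belong to every $G_j$. Hence $\mathbf x\in\mathbb T_k$, and $\mathbb T_k$ is cofinal in $\mathbb T$.

We call a definable function $f$ *tame* if there is a finite set $C\subset R$ with the following property: for each admissible $k\supset C$, the values of $f$ at the points of its domain with coordinates in $\mathbb T_k$ belong to $\mathbb T_k$.

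An analytic function is *elementary* if, as in Liouville's definition, it is obtained from its argument and complex constants by algebraic operations, exponentials and logarithms. Derivatives of elementary functions are elementary.

**Lemma 2**

1. *Closed-form functions are tame, and compositions of tame functions are tame.*
2. *If $f(w,\lambda)$ is tame and the finite limit $f_0(w)=\lim_{\lambda\to+\infty}f(w,\lambda)$ exists for all $w$ in a definable set, then $f_0$ is tame on this set.*
3. *A tame function on an open interval is analytic and elementary on some subinterval.*

**Proof:**
1. A real closed field containing $k$ is stable under semialgebraic functions defined over $k$. So we can take for $C$ the set of coefficients in the formula. The claim on compositions is clear.

2. The function $f_0$ is definable. Let $w$ have coordinates in $\mathbb T_k$, and let $\mathfrak m$ be a monomial occurring in $f_0(w)$. The definition of the limit remains valid in $\mathbb T$. By cofinality, there is $\lambda\in\mathbb T_k$ with $|f(w,\lambda)-f_0(w)|<\mathfrak m/\mathbf x$. Then $\mathfrak m$ has the same coefficient in $f_0(w)$ and in $f(w,\lambda)\in\mathbb T_k$. Hence $f_0(w)\in\mathbb T_k$.

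3. Let $\mathcal E$ be the countable set of univariate closed-form functions whose semialgebraic ingredients are defined over $\mathbb Q(C)$. For real $t$, the set $k=\{g(t):g\in\mathcal E\}$ is an admissible field containing $C$ and $t$. Hence $f(t)=g(t)$ for some $g\in\mathcal E$. One of these $g$ serves for uncountably many $t$. By o-minimality, it serves on a subinterval.

It remains to follow the formula for $g$, shrinking the interval so that all intermediate functions are analytic. The primitives preserve elementarity. For a semialgebraic function $\sigma(y)$, there is a finite list of polynomials $Q(y,\cdot)$ such that at each $y$ one of them is not identically zero and vanishes at $\sigma(y)$. On a subinterval, the same polynomial serves at all points. So this step is an algebraic operation. $\Box$

**Lemma 3** *Assume that $K$ has a $\nu$-barrier $F$ such that $F$ and $F_*$ have a closed form. Then $K$ has an invariant $\nu$-barrier which is tame together with its conjugate.*

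**Proof:**
The $\nu$-barriers vanishing at $w_0=(e,0)$ form a compact set with respect to $C^2$-convergence on compact subsets of $\operatorname{int}K$. Indeed, if $w\pm h\in K$, then (1.4) gives

$$2\|h\|_w\le\|w+h\|_w+\|w-h\|_w\le2\nu.$$

So the Hessians are locally uniformly bounded. By (1.3), they are locally uniformly positive definite and equicontinuous. By (1.2), the gradients are locally uniformly bounded. Finally, (1.2) and (1.3) pass to the limit.

Let $g_i(\lambda)$ be the automorphism of $K$ which multiplies $x_i$ by $\lambda$ and $z$ by $\lambda^{\alpha_i}$. Consider the $\nu$-barriers

$$F^\lambda(w)=F(g_1(\lambda)w)-F(g_1(\lambda)w_0).$$

For each $w$, this expression is bounded and definable in $\lambda$. So it converges as $\lambda\to\infty$. By compactness, the limit $\bar F$ is a $\nu$-barrier and the convergence is locally uniform.

For $s\in\operatorname{int}K^*$, the maximum defining $\bar F_*(s)$ is attained at a unique interior point. By concavity,

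$$\bar F_*(s)=\lim_{\lambda\to\infty}(F^\lambda)_*(s)=\lim_{\lambda\to\infty}\left[F_*(g_1(\lambda)^{-1}s)+F(g_1(\lambda)w_0)\right].$$

By Lemma 2, both $\bar F$ and $\bar F_*$ are tame.

Replacing $\lambda$ by $\lambda\tau$ in the limit, we get $\bar F(g_1(\tau)w)=\bar F(w)+\bar F(g_1(\tau)w_0)$. The last term is continuous and additive in $\ln\tau$, so it is a constant multiple of $\ln\tau$.

Now repeat the construction with $g_2,\dots,g_n$. These maps commute, so the identities already obtained are preserved. The final barrier has the form (3.1). $\Box$

## 5 Elementary solutions of the conjugacy equation

In view of (3.5), the quantity $b$ must be elementary both in $t$ and in $r$. Let us find out when this can happen.

We work in the field of meromorphic germs at a point. Only finitely many functions are involved, so by moving the point we can assume that they are holomorphic there. For a subfield $L$, denote by $\bar L$ the germs algebraic over $L$.

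A *tower* over a nonconstant germ $u$ is a sequence of fields

$$A_0=\overline{\mathbb C(u)},\qquad A_j=\overline{A_{j-1}(y_j,z_j)},\quad z_j=e^{y_j},\quad j=1,\dots,m,$$

where exactly one of $y_j$, $z_j$ belongs to $A_{j-1}$. A germ is elementary in $u$ if and only if it lies in a tower over $u$. Any tower can be extended to contain a given finite set of such germs. We need two classical theorems.

**(A)** Ax [2] proved that if $N\ge1$ germs are linearly independent over $\mathbb Q$ modulo constants, then they and their exponentials generate a field of transcendence degree at least $N+1$ over $\mathbb C$. In a tower, $y_1,\dots,y_m$ are independent in this sense, and $A_m$ has transcendence degree $m+1$. Therefore, *if $y,e^y\in A_m$, then $y$ is a rational combination of $y_1,\dots,y_m$ plus a constant.*

**(R)** Ritt [13] proved that an elementary function with an elementary inverse is a composition of univariate algebraic functions, exponentials and logarithms (see also [12]). Thus, *if nonconstant germs $u$ and $v$ are elementary in each other, then there is a chain of fields*

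$$C_0=\overline{\mathbb C(u)},\quad C_1,\quad\dots,\quad C_m=\overline{\mathbb C(v)},\qquad C_j=\overline{\mathbb C(w_j)},$$

*and nonconstant pairs $(y_j,z_j=e^{y_j})$, $j=1,\dots,m$, with one member in $C_{j-1}$ and the other in $C_j$.*

The descent in Step 2 below follows the method of Rosenlicht [14].

**Lemma 4** *Let $u,v,b$ be nonconstant germs such that $b$ is elementary both in $u$ and in $v$. Assume that*

$$u+v=\sum_{k=1}^d\omega_k\ell_k,\qquad\ell_k=\ln P_k(b),\quad d\ge2.\tag{5.1}$$

*Assume also that the real numbers $\omega_k$ are linearly independent over $\mathbb Q$, and that the rational functions $P_k$ are multiplicatively independent modulo constants. Then, up to additive constants,*

$$u=\gamma\ell,\qquad v=\tilde\gamma\tilde\ell,$$

*where $\ell,\tilde\ell$ are rational combinations of the $\ell_k$, and the real numbers $\gamma,\tilde\gamma$ are linearly independent over $\mathbb Q$.*

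**Proof:**
The functions $\rho_k=P_k'/P_k$ have integer residues. So by multiplicative independence, the ratio $\rho_1/\rho_2$ is not constant. By (5.1), $u$ and $v$ are elementary in each other. Take a shortest chain given by (R).

*Step 1. The germs $w_0,\dots,w_m$ are algebraically independent.*

Whenever $w_0,\dots,w_j$ are independent, the derivations $\partial_i=\partial/\partial w_i$ extend to $A_j=\overline{\mathbb C(w_0,\dots,w_j)}$. Applying them, we get the following *separation rule*: if a sum, or a nonzero product, of elements from different fields $C_i$, $i\le j$, is constant, then each of these elements is constant.

Suppose that $j$ is the first index with $w_j\in A_{j-1}$. Then $A_0,\dots,A_{j-1}$ is a tower. By (A),

$$y_j=\sum_{l<j}q_ly_l+{\rm const},\qquad z_j={\rm const}\cdot\prod_{l<j}z_l^{q_l},\qquad q_l\in\mathbb Q.$$

If $y_j\in C_{j-1}$, apply the separation rule to the first identity. If $z_j\in C_{j-1}$, apply it to the second one. Since the $y_l$, $l<j$, are independent modulo constants, in both cases only $q_{j-1}$ can be nonzero. It is nonzero because $y_j$ is not constant.

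Moreover, the members of the pairs $j-1$ and $j$ lying in $C_{j-1}$ are of the same kind: both are $y$'s or both are $z$'s. Hence the other two members are algebraically dependent, and $C_j=C_{j-2}$. So the chain can be shortened, a contradiction.

*Step 2. The germs $b,\ell_1,\dots,\ell_d$ belong to $A_m$.*

Extend the tower $A_0,\dots,A_m$ so that it contains these germs, and let $A_N$, $N\ge m$, be the first field containing all of them. Suppose that $N>m$. By (A),

$$\ell_k=q_ky_N+\ell_k^0,\qquad q_k\in\mathbb Q,\quad \ell_k^0,\ e^{\ell_k^0}\in A_{N-1}.$$

Not all $q_k$ vanish, since otherwise all $\ell_k$ and $P_k(b)$, and hence $b$, would lie in $A_{N-1}$.

If $y_N\notin A_{N-1}$, then (5.1) gives $\sum\omega_kq_k=0$, which is impossible.

If $z_N\notin A_{N-1}$, consider the derivation $D$ of $A_N$ which vanishes on $A_{N-1}$ and satisfies $Dz_N=z_N$. Then $\rho_k(b)\,Db=q_k$ for all $k$. Thus $Db\ne0$ and $\rho_1/\rho_2=q_1/q_2$, which is again impossible.

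*Step 3. The germ $b$ belongs to one of the fields $C_i$.*

By (A) and Step 2,

$$\ell_k=\sum_{j=1}^mq_{kj}y_j+{\rm const},\qquad P_k(b)={\rm const}\cdot\prod_{j=1}^mz_j^{q_{kj}},\qquad q_{kj}\in\mathbb Q.\tag{5.2}$$

Choose $i$ with $\partial_ib\ne0$. Logarithmic differentiation of the product shows that $\rho_k(b)\,\partial_ib\in C_i$ for all $k$. Hence $(\rho_1/\rho_2)(b)\in C_i$, and so $b\in C_i$.

*Step 4.* Now $P_k(b)\in C_i$. Applying the separation rule to the products in (5.2), we see that $q_{kj}=0$ unless $z_j\in C_i$. This leaves only $j=i$ and $j=i+1$.

The $d\ge2$ germs $\ell_k$ are independent modulo constants. Therefore $d=2$, both indices occur, and the corresponding $2\times2$ matrix $(q_{kj})$ is invertible. So $y_i\in C_{i-1}$ and $y_{i+1}\in C_{i+1}$ are rational combinations of $\ell_1,\ell_2$, up to constants. Equation (5.1) becomes

$$u+v=\gamma y_i+\tilde\gamma y_{i+1}+{\rm const},\qquad\gamma=\sum_k\omega_kq_{ki},\quad\tilde\gamma=\sum_k\omega_kq_{k,i+1}.$$

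The numbers $\gamma$ and $\tilde\gamma$ are independent over $\mathbb Q$. Since $u\in C_0$ and $v\in C_m$, the separation rule gives $u=\gamma y_i$ and $v=\tilde\gamma y_{i+1}$, up to constants. $\Box$

## 6 The price of a closed form

**Theorem 3** *Let $F$ be a $\nu$-barrier for $K$, not necessarily logarithmically homogeneous, such that $F$ and $F_*$ have a closed form. Then $\nu\ge\kappa(\alpha)$ for $K=K_\alpha$, and $\nu\ge\kappa(\alpha)+1$ for $K=H_\alpha$.*

**Proof:**
By Lemma 3, we can pass to an invariant $\nu$-barrier for which the functions $\phi$ and $\psi$ of Section 3 are tame. Let $\pi$ be its partition, and let $p_B$ be the common value of $p_i$ on the block $B$. By (3.2),

$$\nu\ \ge\ \sum_{B\in\pi}\alpha(B)p_B\ \ge\ \kappa_\pi-\inf_{t\in I}b(t).$$

We have $b(0)=0$. For $H_\alpha$, inequality (3.3) gives $\inf b\le-1$. So it remains to prove that $\pi$ is rational. Assume that it is not.

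*Step 1. A differential equation for $b$.*

The numbers $\alpha(B)$ have sum one, so they span a space of dimension $d\ge2$ over $\mathbb Q$. Choose a basis $\omega_1,\dots,\omega_d$ of this space such that $\alpha(B)=\sum_kn_{Bk}\omega_k$ with integer $n_{Bk}$.

Let $J\subset I$ be an open interval on which $\phi$ is analytic, and $b$ is nonconstant and has no zeros. Put $u=\ln|t|$ and $v=\ln|r|$. By (3.5), on $J$ we have

$$u+v=\sum_{B\in\pi}\alpha(B)\ln\frac{|b|}{b+p_B}=\sum_{k=1}^d\omega_k\ln P_k(b),\qquad P_k(b)=\prod_{B\in\pi}\left(\frac{\pm b}{b+p_B}\right)^{n_{Bk}},\tag{6.1}$$

where $\pm$ is the sign of $b$ on $J$. The matrix $(n_{Bk})$ has rank $d$, and the numbers $p_B$ are positive and distinct. Hence the $P_k$ are multiplicatively independent modulo constants.

Apply Lemma 2 first to $\phi$, and then to $\psi$ on the image of the resulting subinterval under $r(t)$. By (3.5), on some subinterval $b$ is elementary both in $u$ and in $v$. So Lemma 4 applies there. Differentiating its conclusion and using analyticity, we obtain on the whole of $J$

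$$\frac1t=\gamma\,\rho(b)\,b'(t),\qquad\frac{r'(t)}{r(t)}=\tilde\gamma\,\tilde\rho(b)\,b'(t).\tag{6.2}$$

Here $\gamma$ and $\tilde\gamma$ are independent over $\mathbb Q$. The rational functions $\rho$ and $\tilde\rho$ have only simple poles, which lie among $0$ and the points $-p_B$ and have rational residues. By (3.2), $b(t)$ stays away from the points $-p_B$.

*Step 2. If $b(t_1)\ne0$, then $b'(t_1)\ne0$.*

Recall that $b\in C^1(I)$. Suppose that $b(t_1)\ne0$ and $b'(t_1)=0$. Move from $t_1$ towards the origin as long as $b$ remains constant. We stop at a point $t_0\ne0$ with $b(t_0)\ne0$ and $b'(t_0)=0$.

Step 1 applies to a small interval $J$ adjacent to $t_0$ on the side of the origin. Letting $t\to t_0$ in (6.2), we get $1/t_0=0$, a contradiction.

*Step 3. The cone $H_\alpha$.*

By (3.3), $b<0$ for $t<0$. By Step 2, $b$ is strictly monotone there. So Step 1 applies to some interval $J=(-\infty,T)$ with $T\le-1$.

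On $J$ we have $b\le-\frac12$ and $b+p_B\ge1$. Hence $b$ stays in a compact interval containing no poles of $\rho$. Integrating the first equation in (6.2), we conclude that $\ln|t|$ is bounded on $J$, a contradiction.

*Step 4. The cone $K_\alpha$.*

The strictly convex function $\phi$ has a minimizer $t_*\in(-1,1)$. If $t_*\ne0$, then $b$ vanishes at $0$ and $t_*$, and nowhere between them. By Rolle's theorem, this contradicts Step 2.

So $\phi'(0)=0$, and Step 1 applies to some interval $J=(0,T)$. As $t\downarrow0$, we have $b\to0$ and

$$b\,\frac{du}{db}=\frac{\phi'(t)}{\phi'(t)+t\phi''(t)}\to\frac12.$$

By (6.1), $b\,\frac{d(u+v)}{db}\to1$, so $b\,\frac{dv}{db}\to\frac12$ as well. In view of (6.2), this means that

$$\gamma\cdot\operatorname{res}_0\rho=\tilde\gamma\cdot\operatorname{res}_0\tilde\rho=\tfrac12.$$

Both residues are rational, which contradicts the independence of $\gamma$ and $\tilde\gamma$. $\Box$

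Theorems 1, 2 and 3 together prove (1.1). For $K_\alpha$ with $n\ge3$ and a rational proper subsum, these bounds may leave a gap, which is at most two. For $n=2$ the answer is complete.

**Corollary 1** *Let $n=2$ and $c=\min\{\alpha_1,\alpha_2\}$. Then*

$$\nu_{\rm cf}(K_\alpha)=\begin{cases}3/(1+c),&c\in\mathbb Q,\\1/c,&c\notin\mathbb Q,\end{cases}\qquad\nu_{\rm cf}(H_\alpha)=\begin{cases}3,&c\in\mathbb Q,\\1+1/c,&c\notin\mathbb Q.\end{cases}$$

**Proof:**
Only the value $3/(1+c)$ does not follow from (1.1). By Theorem 1.1 in [16], it is the least parameter of a logarithmically homogeneous self-concordant barrier for $K_\alpha$. It is attained there by a barrier of the form (3.1), with $\phi(t)$ proportional to $-\ln(1-t^2)$. For rational $c$ the partition of this barrier is rational. So its conjugate has a closed form by (3.6). $\Box$

For rational weights, the small parameters are obtained by solving a polynomial equation that depends on their denominators. The next statement shows that a formula taking the weights as input cannot do this systematically.

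**Corollary 2** *Let $\Phi(\theta,x,z)$ and $\Psi(\theta,s,s_0)$ be closed-form functions, where $\theta\in R^N$ is a vector of parameters. Let $S$ be the set of weights $\alpha$ such that, for some $\theta$, the function $\Phi(\theta,\cdot)$ is a $\nu$-barrier for $K_\alpha$ with $\nu<1/\underline\alpha$ and with conjugate $\Psi(\theta,\cdot)$. Then $S$ is contained in finitely many hyperplanes $\alpha(B)=q$, where $B$ is a nonempty proper subset of the indices and $q\in\mathbb Q$. For $n=2$, the set $S$ is finite. The same holds for $H_\alpha$ with the threshold $1+1/\underline\alpha$.*

**Proof:**
By Theorem 3, $S$ is covered by the countably many hyperplanes of this type. The set $S$ is definable, so it is a finite union of connected analytic cells. By Baire's theorem, each cell has a relatively open piece contained in one of the hyperplanes. By analyticity, the whole cell lies in that hyperplane. $\Box$

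Thus, outside finitely many hyperplanes, no single pair of formulas improves on the parameter of (2.1) and (2.2) with $\nu=1/\underline\alpha$.

Note that our lower bounds do not extend to representations with auxiliary variables. Indeed, let $n=2$ and $\alpha_1\le\frac12$. Choose an integer $k\ge0$ with $\beta=2^k\alpha_1\in[\frac13,\frac23)$. Then $K_\alpha$ is described by

$$y_0=x_1,\qquad |y_j|\le\sqrt{y_{j-1}x_2},\quad j=1,\dots,k,\qquad |z|\le y_k^\beta x_2^{1-\beta}.$$

By Theorem 1, the product of these $k+1$ cones has a barrier with a closed-form conjugate and with parameter at most $2\log_2\frac1{\alpha_1}+3$. We do not know whether a single lifted formula can keep the parameter bounded as $\alpha_1\to0$.
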